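# The Price of Sign Constraints in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private linear predictors can be learned from a number of examples that does not depend on the dimension, provided that the weights are unconstrained. If the weights must have prescribed signs, the known bounds under Euclidean norm assumptions grow polynomially with the dimension. We determine the sample complexity of the sign-constrained problem in high dimension, up to logarithmic factors. For convex Lipschitz losses, excess risk $\alpha$ under $(\varepsilon,\delta)$-privacy takes $\tilde\Theta(1/(\varepsilon\alpha^2))$ examples. The dimension does not appear even in the logarithms, and the rate equals the unconstrained one. For classification with margin $\gamma$, the constraints have a polynomial price. Error $\alpha$ takes $\tilde\Theta(1/(\varepsilon\gamma^2\alpha^{3/2}))$ examples under approximate privacy and $\tilde\Theta(1/(\varepsilon\gamma^2\alpha^{2}))$ under pure privacy, whereas $\tilde O(1/(\varepsilon\gamma^2\alpha))$ suffice without constraints. Our main algorithm applies a sign correction to a hidden dual vector and releases only Poisson samples of the result.

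## 1 Introduction

Learning a linear predictor with a convex loss is the problem

$$\min\ R(w):=\mathbb E\,\phi(\langle w,x\rangle)\qquad\text{wrt}\quad w\in\mathcal S\subseteq\mathbb R^d, \tag{1}$$

where an example $(x,\phi)$ consists of an input and the loss function determined by its label. When the examples are personal records, the learner is often required to be differentially private (Dwork et al., 2006).

The cost of privacy depends sharply on $\mathcal S$. For $\mathcal S=\mathbb R^d$, it is independent of $d$ (Jain and Thakurta, 2014; Song et al., 2021; Arora et al., 2022), and the same is true for large-margin classification (Nguyễn et al., 2020; Bassily et al., 2022). For a Euclidean ball, a factor $\sqrt d$ is unavoidable (Bassily et al., 2014).

This paper asks on which side *sign constraints* fall. They require some weights to be non-negative and others to be non-positive, for example so that a risk score never decreases when a risk factor increases. Kato, Kobayashi and Sano (2017) showed that such constraints do not slow down Pegasos or stochastic dual coordinate ascent (SDCA). It is enough to add a *sign correction step*, which sets the entries with a wrong sign to zero. They did not consider privacy.

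Adding that step to a private algorithm does not work. The dimension-independent methods rely on noise that is large in norm but centered, so that it nearly cancels in $\langle w,x\rangle$. After sign correction, Gaussian noise of scale $\sigma$ has mean $\sigma/\sqrt{2\pi}$ in every entry. This shifts the prediction at $x=\mathbf 1/\sqrt d$ by $\sigma\sqrt{d/(2\pi)}$.

Methods for general constraints do not remove the dimension either. Private convex optimization needs $\tilde O(1/\alpha^2+\sqrt d/(\varepsilon\alpha))$ examples (Bassily et al., 2019). Bounds based on Gaussian width (Talwar et al., 2014) give no gain, because the non-negative part of the unit ball has width of order $\sqrt d$. Methods for the simplex or the $\ell_1$ ball (Jain and Thakurta, 2014; Bassily et al., 2021; González et al., 2024) depend on the $\ell_1$ norm of the comparator, which can be $\sqrt d$. The recent proper private learners of Racca et al. (2026) address a different regime, agnostic learning under Gaussian marginals. To our knowledge, neither a dimension-independent bound nor a lower bound specific to sign constraints was known.

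Our contributions are the following (see also Table 1).

- We give a polynomial-time private algorithm for sign-constrained convex Lipschitz losses. Its sample complexity is independent of $d$ and optimal up to logarithmic factors.
- For classification with a margin, we prove that the optimal exponent of $1/\alpha$ under approximate privacy is $3/2$. Privacy alone and sign constraints alone both allow exponent $1$.
- Under pure privacy, we prove that the exponent is $2$ and that a logarithmic dependence on $d$ becomes necessary.

**Table 1.** Sample complexity in high dimension, up to logarithmic factors. Only the bottom right entry hides a factor $\log d$.

| Task | Privacy | Unconstrained (known) | Sign-constrained (this paper) |
|---|---|---|---|
| Convex Lipschitz loss | $(\varepsilon,\delta)$ | $\tilde\Theta(1/(\varepsilon\alpha^2))$ | $\tilde\Theta(1/(\varepsilon\alpha^2))$ |
| Margin $\gamma$ | $(\varepsilon,\delta)$ | $\tilde O(1/(\varepsilon\gamma^2\alpha))$ | $\tilde\Theta(1/(\varepsilon\gamma^2\alpha^{3/2}))$ |
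| Margin $\gamma$ | $(\varepsilon,0)$ | $\tilde O(1/(\varepsilon\gamma^2\alpha))$ | $\tilde\Theta(1/(\varepsilon\gamma^2\alpha^{2}))$ |

## 2 Problem Setting

A public vector $c\in\{0,\pm1\}^d$ specifies the feasible region

$$\mathcal S:=\{w\in\mathbb R^d\mid c_hw_h\ge0\text{ for all }h\}.$$

A learner receives $n$ independent examples and must return $\hat w\in\mathcal S$. It is *$(\varepsilon,\delta)$-private* if

$$\Pr[\hat w\in A]\le e^{\varepsilon}\Pr[\hat w'\in A]+\delta$$

for every event $A$, whenever $\hat w$ and $\hat w'$ are its outputs on two samples that differ in one example. Privacy is *pure* if $\delta=0$.

> **Assumption 2.1.** (a) $\|x\|\le1$. (b) $\phi:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz, and $\mathbb E|\phi(0)|<\infty$. (c) $\alpha,\gamma,\varepsilon\in(0,1]$ and $\delta\le1/2$.

The learner has *excess risk $\alpha$* if, for every distribution,

$$\mathbb E R(\hat w)\le\min_{w\in\mathcal S,\ \|w\|\le1}R(w)+\alpha .$$

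Other norm bounds and Lipschitz constants are handled by scaling. As in the unconstrained theory, the norm of $\hat w$ itself is not restricted. The hinge, logistic and absolute losses all satisfy (b).

For the upper bounds we may assume $\mathcal S=\mathbb R^d_+$. To see this, replace a constrained feature $x_h$ by $c_hx_h$ and a free feature by the pair $(x_h,-x_h)$. Every $w\in\mathcal S$ then corresponds to a non-negative vector with the same norm and predictions. Conversely, every non-negative vector maps back into $\mathcal S$ with the same predictions. Input norms grow by at most $\sqrt2$, which affects only constants.

The lower bounds are stated for $\mathcal S=\mathbb R^d_+$. The letters $C$ and $c_0$ denote large and small positive absolute constants, and $(z)_+:=\max(0,z)$.

## 3 Private Sign-Constrained Dual Ascent

The sign-constrained SDCA of Kato et al. (2017) keeps one dual variable $a_i$ per example and an *uncorrected* vector proportional to $\sum_ia_ix_i$. The predictor is read from this vector by sign correction, and the correction is never written back. Their analysis rests on the fact that the correction is the gradient of a convex potential.

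This design also suits privacy. Suppose that each $a_i$ depends only on the $i$-th example and on information already released. Replacing one example then changes one term of the uncorrected vector. Since the correction acts entrywise, the change stays on the features of that example. We therefore correct the signs *before* adding any randomness, keep the result hidden, and release non-negative unbiased samples of it.

Sampling is private only if the sampling rates are stable in a multiplicative sense. A single large feature could change a tiny weight by a large factor. To prevent this, we split each weight into dyadic scales and let each scale see only features of comparable size.

Let $\Omega:=\{1,\dots,d\}\times\{0,1,2,\dots\}$ carry the measure $\mu(h,k):=4^{-k}$. For functions on $\Omega$, inner products and norms are those of $L^2(\mu)$, and $m(u):=\sum_\omega\mu(\omega)u(\omega)$. Given an integer $T$ and a number $M\in[1,T]$, define

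$$r_x(h,k):=2^kx_h,\qquad f_x:=r_x\cdot\mathbf 1\{1/T\le|r_x|\le M\}. \tag{2}$$

Given also $\lambda>0$, set

$$\Lambda:=3+2\log_2T,\quad \nu:=\frac{\delta}{16T^3\Lambda},\quad \tau:=\ln\Big(1+\frac1\nu\Big),\quad \eta:=\frac{\tau}{\lambda T},\quad \zeta:=\frac\lambda\Lambda. \tag{3}$$

Note that $\nu\le1$ and $\tau\ge4$. Let $\psi_i(a):=\phi_i^*(-a)$, where $\phi_i^*$ is the convex conjugate. The domain of $\psi_i$ lies in $[-1,1]$, and $\phi_i(z)=\max_a\{-az-\psi_i(a)\}$. For a count vector $N$, write $N[f]:=\sum_\omega N(\omega)f(\omega)$.

> **Algorithm 1.** Private Sign-Constrained Dual Ascent
>
> **Require:** examples $(x_i,\phi_i)_{i=1}^n$ and parameters $T,M,\lambda,\delta$.
>
> 1. $a_{0,i}:=0$ and $z_{0,i}:=0$ for all $i$.
> 2. **for** $t:=1,\dots,T$ **do**
> 3. $\quad a_{t,i}:=\arg\min_a\big\{\psi_i(a)+\frac1{2\zeta}(a-a_{t-1,i}+\zeta z_{t-1,i})^2\big\}$ for all $i$;
> 4. $\quad g_t:=\frac1n\sum_ia_{t,i}f_{x_i}$ and $\theta_t:=\eta\big(\sum_{s<t}g_s-t\lambda\big)$;
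> 5. $\quad u_t:=\nu\big(\exp(\min\{(\theta_t)_+,\tau\})-1\big)$; {sign correction}
> 6. $\quad$ draw independent $N_t(\omega)\sim\text{Poisson}(\mu(\omega)u_t(\omega))$ for $\omega\in\Omega$;
> 7. $\quad z_{t,i}:=N_t[f_{x_i}]$ for all $i$;
> 8. **end for**
> 9. **return** $\hat w$, where $\hat w_h:=\frac1T\sum_t\sum_k2^kN_t(h,k)$.

Step 5 is the sign correction followed by an exponential ramp onto $[0,1]$. The function $u_t$ vanishes outside the supports of the $f_{x_i}$. An iteration therefore takes $O(\Lambda)$ operations and Poisson draws per nonzero entry of the data, plus $n$ one-dimensional minimizations.

Several ingredients have precedents. Primal–dual updates from sampled coordinates are due to Clarkson et al. (2012), and the growing threshold $t\lambda$ to Xiao (2010). Jain and Thakurta (2014) and González et al. (2024) obtain privacy on the simplex by sampling from exponential weights. Suppressing rarely supported items at a cost in $\delta$ goes back to Korolova et al. (2009). The decomposition (2) and the capped ramp are what make sampling work under Euclidean bounds without any dependence on $d$.

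> **Theorem 1.** (i) Let $\delta>0$ and $\mathcal L:=\ln(e/(\alpha\delta))$. With suitable parameters, Algorithm 1 is $(\varepsilon,\delta)$-private and has excess risk $\alpha$ whenever
> $$n\ge\frac{C\mathcal L^3}{\varepsilon\alpha^2}.$$
> It runs for $T=O(\mathcal L^2/\alpha^2)$ iterations.
>
> (ii) If $\alpha\le1/8$, $d\ge1/\alpha^2$ and $\delta\le\varepsilon$, every $(\varepsilon,\delta)$-private learner with excess risk $\alpha$ needs $n\ge c_0/(\varepsilon\alpha^2)$.

The proof is in Subsection A.1. Part (ii) is the rate that Arora et al. (2022) established without constraints, and we include a short proof for completeness. The new statement is (i): sign constraints cost at most a logarithmic factor, which is itself independent of $d$.

## 4 Large-Margin Classification

We now turn to examples $(x,y)$ with $y\in\{\pm1\}$ and to the error $\mathrm{err}(w):=\Pr[y\langle w,x\rangle\le0]$. A distribution has *margin $\gamma$* if some $w_\star\in\mathcal S$ with $\|w_\star\|\le1$ satisfies $y\langle w_\star,x\rangle\ge\gamma$ almost surely. An *$(\alpha,\gamma)$-learner* returns $\hat w\in\mathcal S$ with $\mathbb E\,\mathrm{err}(\hat w)\le\alpha$ for every such distribution. Replacing $x$ by $yx$, we take all labels to be $+1$.

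Without privacy, the sign-corrected perceptron (Amit et al., 1989) makes at most $1/\gamma^2$ mistakes, so $O(1/(\gamma^2\alpha))$ examples suffice. With privacy but without sign constraints, $\tilde O(1/(\varepsilon\gamma^2\alpha))$ examples suffice, even for $\delta=0$ (Nguyễn et al., 2020). Imposing both requirements changes the exponent.

> **Theorem 2.** (i) Let $\delta>0$ and $\mathcal L:=\ln(e/(\alpha\gamma\delta))$. With a hinge loss and suitable parameters, Algorithm 1 is an $(\varepsilon,\delta)$-private $(\alpha,\gamma)$-learner whenever
> $$n\ge\frac{C\mathcal L^3}{\varepsilon\gamma^2\alpha^{3/2}}.$$
> (ii) If $\alpha,\gamma\le c_0$, $d\ge(\alpha\gamma\varepsilon)^{-6}$ and $\delta\le\varepsilon\gamma\sqrt\alpha$, every $(\varepsilon,\delta)$-private $(\alpha,\gamma)$-learner needs
> $$n\ge\frac{c_0}{\varepsilon\gamma^2\alpha^{3/2}\sqrt{\ln(1/(\alpha\gamma))}}.$$

The proof is in Subsection A.6. The lower bound uses three kinds of examples. Because the weights are non-negative, one flat example limits their $\ell_1$ norm. Heavy-tailed examples then force the weights to spread over about $1/(\gamma^2\alpha)$ coordinates. Finally, only an $O(\alpha)$ fraction of the examples indicates which coordinates are useful.

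The special form of the sign cone matters for the upper bounds. The same argument shows that they fail for the second-order cone (Remark A.1).

## 5 Pure Differential Privacy

Algorithm 1 uses $\delta>0$ to ignore features that too few examples support. When $\delta=0$, the exponent increases again and the dimension returns.

> **Theorem 3.** (i) There is an $(\varepsilon,0)$-private $(\alpha,\gamma)$-learner whenever
> $$n\ge\frac{C\ln(ed/\gamma)}{\varepsilon\gamma^2\alpha^2}.$$
> (ii) If $\alpha,\gamma\le c_0$ and $d\ge(\alpha\gamma\varepsilon)^{-6}$, every such learner needs
> $$n\ge\frac{c_0}{\varepsilon}\Big(\frac1{\gamma^2\alpha^2\ln(1/(\alpha\gamma))}+\frac{\ln d}{\alpha}\Big).$$

The proof is in Subsection A.8. The learner in (i) searches over sparse vectors and does not run in polynomial time.

## 6 Conclusions

Sign constraints are compatible with dimension-independent private learning, if the signs are corrected on a hidden dual vector before randomness is added. For convex Lipschitz losses they leave the optimal rate unchanged up to logarithms. For large-margin classification they raise the exponent of $1/\alpha$ from $1$ to $3/2$ under approximate privacy, and to $2$ under pure privacy. We have not determined the exact logarithmic factors, nor whether the pure rate can be attained in polynomial time.

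## References

- Amit, Wong, Campbell (1989). Perceptron learning with sign-constrained weights. *J. Phys. A*.
- Arora, Bassily, Guzmán, Menart, Ullah (2022). Differentially private generalized linear models revisited. *NeurIPS*.
- Bassily, Feldman, Talwar, Thakurta (2019). Private stochastic convex optimization with optimal rates. *NeurIPS*.
- Bassily, Guzmán, Menart (2021). Differentially private stochastic optimization: new results in convex and non-convex settings. *NeurIPS*.
- Bassily, Mohri, Suresh (2022). Differentially private learning with margin guarantees. *NeurIPS*.
- Bassily, Smith, Thakurta (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Clarkson, Hazan, Woodruff (2012). Sublinear optimization for machine learning. *J. ACM*.
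- Dwork, McSherry, Nissim, Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- González, Guzmán, Paquette (2024). Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. *COLT*.
- Jain, Thakurta (2014). (Near) dimension independent risk bounds for differentially private learning. *ICML*.
- Kamath, Li, Singhal, Ullman (2019). Privately learning high-dimensional distributions. *COLT*.
- Kato, Kobayashi, Sano (2017). Sign-constrained regularized loss minimization. arXiv:1710.04380.
- Korolova, Kenthapadi, Mishra, Ntoulas (2009). Releasing search queries and clicks privately. *WWW*.
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Meir, Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*.
- Mironov (2017). Rényi differential privacy. *CSF*.
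- Nguyễn, Ullman, Zakynthinou (2020). Efficient private algorithms for learning large-margin halfspaces. *ALT*.
- Racca, Sanyal, Singhal (2026). Privacy for free in efficient agnostic halfspace learning. arXiv:2611.05208.
- Song, Steinke, Thakkar, Thakurta (2021). Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*.
- Talwar, Thakurta, Zhang (2014). Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417.
- Xiao (2010). Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*.

## A Proofs and Derivations

### A.1 Proof of Theorem 1

We use the notation

$$\bar u:=\frac1T\sum_tu_t,\qquad \bar m:=m(\bar u),\qquad \bar z(x):=\frac1T\sum_tN_t[f_x],\qquad b_x:=|r_x|\,\mathbf 1\{|r_x|>M\},$$

$$\beta:=\frac1{\zeta T}=\frac{\Lambda}{\lambda T},\qquad \rho:=\frac4M+\tau\beta,\qquad \phi_i^\beta(z):=\max_a\Big\{-az-\psi_i(a)-\frac\beta2a^2\Big\}.$$

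Since $|a|\le1$ on the domain of $\psi_i$, we have $\phi_i^\beta\ge\phi_i-\beta/2$. The following four lemmas are proved in Subsections A.2–A.5. In the last two, the sample is fixed and expectations are over the Poisson draws.

> **Lemma A.1.** Let $\|x\|\le1$.
>
> (a) $\|f_x\|^2\le\Lambda$ and $\mu(\operatorname{supp}f_x)\le T^2\Lambda$.
>
> (b) $m(b_x)\le2/M$ and $\|\min(b_x,T)\|^2\le\Lambda$.
>
> (c) For every $w\in\mathbb R_+^d$ with $\|w\|\le1$, there is $u_\star:\Omega\to[0,1]$, independent of $x$, such that $m(u_\star)\le2$ and $|\langle u_\star,f_x\rangle-\langle w,x\rangle|\le4/M$.

> **Lemma A.2.** Let $\ell:=\ln(2/\delta)$. Algorithm 1 is $(\varepsilon,\delta)$-private if
> $$n\ge\frac{\tau}{\lambda\varepsilon}\max\big\{6\ell M,\ 9\sqrt{T\ell\Lambda}\big\}. \tag{4}$$

> **Lemma A.3.** For every $w\in\mathbb R^d_+$ with $\|w\|\le1$,
> $$\mathbb E\Big[\frac1n\sum_i\phi_i^\beta(\bar z(x_i))+\frac\lambda2\bar m\Big]\le\frac1n\sum_i\max_{|y|\le\rho}\phi_i(\langle w,x_i\rangle+y)+5\lambda .$$

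> **Lemma A.4.** Fix $x$ with $\|x\|\le1$.
>
> (a) $\mathbb E|\bar z(x)-\langle\bar u,f_x\rangle|\le\sqrt{\Lambda/T}$.
>
> (b) $|\langle\hat w,x\rangle-\bar z(x)|\le Y_0+Y(x)$ for non-negative variables with $\mathbb EY_0=\mathbb E\bar m/T$ and $\mathbb EY(x)\le2/M$.
>
> (c) If $M\ge4$, then $\Pr[Y(x)\ge4/M]\le\Lambda M^2/(4T)$.

**Proof of (i).** We prove excess risk $15\alpha$; rescaling $\alpha$ then gives the claim. Take $\lambda:=\alpha$ and $M:=1/\alpha$. Regarding $\tau$ and $\Lambda$ as functions of $T$, let $T$ be the least positive integer with $T\ge\tau\Lambda/\alpha^2$.

Then $\tau,\Lambda,\ell=O(\mathcal L)$ and $T=O(\mathcal L^2/\alpha^2)$. Hence the assumed sample size implies both (4) and $n\ge8\Lambda/\alpha^2$. Moreover,

$$\beta\le\alpha,\qquad\rho\le5\alpha,\qquad\sqrt{\Lambda/T}\le\alpha,\qquad1/T\le\alpha/4 .$$

For $u\in L^2(\mu)$, let $\tilde R(u):=\mathbb E\phi(\langle u,f_x\rangle)$, and let $\tilde R_n(u)$ be its empirical version. Applying Lemma A.4(a,b) to a fresh example gives

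$$\mathbb ER(\hat w)\le\mathbb E\tilde R(\bar u)+3\alpha+\frac\alpha4\mathbb E\bar m. \tag{5}$$

We next use the contraction inequality with an offset (Meir and Zhang, 2003). For independent random signs $\sigma_i$, $1$-Lipschitz functions $\phi_i$, and real functions $F,F_i$, it states that

$$\mathbb E\sup_u\Big[F(u)+\sum_i\sigma_i\phi_i(F_i(u))\Big]\le\mathbb E\sup_u\Big[F(u)+\sum_i\sigma_iF_i(u)\Big].$$

Symmetrization, this inequality and Lemma A.1(a) yield

$$\mathbb E\sup_u\Big[\tilde R(u)-\tilde R_n(u)-\frac\alpha4\|u\|^2\Big]\le\mathbb E\sup_u\Big[\frac2n\sum_i\sigma_i\langle u,f_{x_i}\rangle-\frac\alpha4\|u\|^2\Big]\le\frac{4\Lambda}{\alpha n}\le\frac\alpha2 .$$

Since $0\le\bar u\le1$, we have $\|\bar u\|^2\le\bar m$. Therefore

$$\mathbb E\tilde R(\bar u)\le\mathbb E\tilde R_n(\bar u)+\frac\alpha4\mathbb E\bar m+\frac\alpha2. \tag{6}$$

Applying Lemma A.4(a) to the training inputs gives

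$$\mathbb E\tilde R_n(\bar u)\le\mathbb E\,\frac1n\sum_i\phi_i^\beta(\bar z(x_i))+\frac{3\alpha}2. \tag{7}$$

Combining (5)–(7) with Lemma A.3, we obtain $\mathbb ER(\hat w)\le R(w)+\rho+5\lambda+5\alpha\le R(w)+15\alpha$.

**Proof of (ii).** Let $d_0:=\lfloor1/(25\alpha^2)\rfloor$ and suppose $n\le d_0/(6\varepsilon)$. For $\sigma\in\{0,1\}^{d_0}$, draw $h$ uniformly from $\{1,\dots,d_0\}$ and set $x=e_h$ and $\phi(z)=|z-\sigma_h/\sqrt{d_0}|$. The feasible vector $\sigma/\sqrt{d_0}$ has zero risk.

Changing one example moves the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. Flipping $\sigma_h$ changes $n/d_0$ examples on average, so it moves the law by at most $1/2$. The two corresponding values of $\mathbb E|\hat w_h-\sigma_h/\sqrt{d_0}|$ therefore sum to at least $1/(2\sqrt{d_0})$. Averaging over $\sigma$ and $h$ gives risk at least $1/(4\sqrt{d_0})>\alpha$. ∎

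### A.2 Proof of Lemma A.1

(a) Each pair $(h,k)$ in the support of $f_x$ contributes $x_h^2$ to $\|f_x\|^2$. For each $h$, there are at most $1+\log_2(MT)\le\Lambda$ such $k$. The second bound follows because $|f_x|\ge1/T$ on the support.

(b) Summing a geometric series,

$$m(b_x)=\sum_h|x_h|\sum_{k:\,2^{-k}<|x_h|/M}2^{-k}\le\frac2M .$$

For the second bound, fix $h$. At most $1+\log_2T$ scales have $M<2^k|x_h|\le T$, and each contributes $x_h^2$. The scales with $2^k|x_h|>T$ contribute $T^2\sum4^{-k}\le\frac43x_h^2$ in total.

(c) For $w_h>0$, let $k_h\ge0$ be defined by $2^{-k_h-1}<w_h\le2^{-k_h}$. Set $u_\star(h,k_h):=2^{k_h}w_h$, and let $u_\star$ vanish elsewhere. Then $m(u_\star)=\sum_h2^{-k_h}w_h\le2$ and $\langle u_\star,r_x\rangle=\langle w,x\rangle$. Since

$$|r_x-f_x|\le1/T+b_x, \tag{8}$$

the error is at most $2/T+2/M\le4/M$. ∎

### A.3 Proof of Lemma A.2

We show that the transcript $(N_1,\dots,N_T)$ is private, using the moment method (Mironov, 2017). Consider two samples that differ in one example, whose inputs are $x$ and $x'$. Let $P$ and $Q$ be the laws of the two transcripts, and let $E:=\operatorname{supp}f_x\cup\operatorname{supp}f_{x'}$.

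Fix a prefix $N_1,\dots,N_{t-1}$. Each dual variable is a function of this prefix and of its own example, and it lies in $[-1,1]$. Hence the two uncorrected vectors satisfy

$$|\theta_t-\theta_t'|\le\kappa\,(|f_x|+|f_{x'}|),\qquad\kappa:=\frac{\eta T}n=\frac{\tau}{\lambda n}. \tag{9}$$

Let $\tilde P$ and $\tilde Q$ be the laws obtained when Step 6 uses the rates $\mu\cdot(u_t+\nu\mathbf 1_E)$. The modified and original processes can be coupled to agree until an extra point is drawn. By Lemma A.1(a), each modification changes the law by at most $T\nu\mu(E)\le\delta/8$ in total variation.

Outside $E$, the two modified rates are equal. On $E$, we have

$$u_t+\nu=\nu\exp(\min\{(\theta_t)_+,\tau\})\le2 .$$

Thus the log-ratio $y(\omega)$ of the two rates satisfies $|y|\le|\theta_t-\theta'_t|$.

Let $\chi:=1+2\ell/\varepsilon\le3\ell/\varepsilon$. By (4) and (9), $|\chi y|\le2\chi\kappa M\le1$. For Poisson laws $p_1$ and $p_0$ with means $qe^y$ and $q$, direct summation gives

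$$\sum_jp_1(j)^\chi p_0(j)^{1-\chi}=\exp\big(q(e^{\chi y}-1-\chi(e^y-1))\big)\le\exp(q\chi^2y^2).$$

The inequality uses $e^y-1\ge y$, and $e^s-1-s\le s^2$ for $|s|\le1$.

Here $q\le2\mu(\omega)$, and $\|y\|^2\le4\kappa^2\Lambda$ by (9). We multiply over $\omega$ and then condition successively over $t$. With (4), this gives

$$\mathbb E_{\tilde P}\big[(\tilde P/\tilde Q)^{\chi-1}\big]\le\exp(8T\chi^2\kappa^2\Lambda)\le e^{\ell}.$$

By Markov's inequality, $\tilde P[\tilde P/\tilde Q>e^\varepsilon]\le e^{\ell-2\ell}=\delta/2$. Therefore, for every event $A$,

$$P(A)\le e^\varepsilon\tilde Q(A)+\frac\delta2+\frac\delta8\le e^\varepsilon Q(A)+\frac\delta2+\frac{(1+e)\delta}8\le e^\varepsilon Q(A)+\delta .\qquad∎$$

### A.4 Proof of Lemma A.3

**The dual variables.** Fix $i$ and omit it from the notation. Let $\tilde a_t:=a_{t-1}-\zeta z_{t-1}$, so that $\tilde a_1=0$. Step 3 gives $(\tilde a_t-a_t)/\zeta\in\partial\psi(a_t)$. Hence, for every $a$ in the domain of $\psi$,

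$$\psi(a_t)-\psi(a)\le\frac{(\tilde a_t-a)^2-(a_t-a)^2}{2\zeta}.$$

Expanding a square gives

$$(a_t-a)z_t=\frac{(a_t-a)^2-(\tilde a_{t+1}-a)^2}{2\zeta}+\frac\zeta2z_t^2 .$$

Add these relations, average over $t$, and maximize over $a$. The result is

$$\phi^\beta(\bar z(x))\le\frac1T\sum_t\Big[-a_tz_t-\psi(a_t)+\frac\zeta2z_t^2\Big].$$

Given $N_1,\dots,N_{t-1}$, both $a_t$ and $u_t$ are fixed. The variable $z_t$ has conditional mean $\langle u_t,f_x\rangle$ and conditional second moment

$$\langle u_t,f_x^2\rangle+\langle u_t,f_x\rangle^2\le\Lambda(1+m(u_t)).$$

Averaging over the examples and using $\zeta\Lambda=\lambda$, we get

$$\mathbb E\,\frac1n\sum_i\phi_i^\beta(\bar z(x_i))\le\mathbb E\,\frac1T\sum_t\Big[-\langle u_t,g_t\rangle-\frac1n\sum_i\psi_i(a_{t,i})\Big]+\frac\lambda2(1+\mathbb E\bar m). \tag{10}$$

**The sign correction.** Define

$$\Psi(\theta):=\int_0^\theta\nu\big(e^{\min\{(s)_+,\tau\}}-1\big)\,ds,$$

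so that $u_t=\Psi'(\theta_t)$ pointwise. The function $\Psi$ is convex, its derivative is $2$-Lipschitz, and $\Psi(\theta)\ge(\theta-\tau)_+$.

Put $\Theta_t:=\eta\sum_{s\le t}(g_s-\lambda)$. Then $\Theta_t=\theta_t+\eta g_t$ and $\Theta_{t-1}=\theta_t+\eta\lambda$. Smoothness and convexity give, respectively,

$$\Psi(\Theta_t)\le\Psi(\theta_t)+\eta u_tg_t+\eta^2g_t^2,\qquad\Psi(\theta_t)\le\Psi(\Theta_{t-1})-\eta\lambda u_t .$$

Let $u_\star$ be given by Lemma A.1(c). Summing over $t$ shows that, pointwise,

$$u_\star\cdot(\Theta_T-\tau)\le\Psi(\Theta_T)\le\sum_t\big[\eta u_t(g_t-\lambda)+\eta^2g_t^2\big].$$

Integrate against $\mu$ and divide by $\eta T=\tau/\lambda$. Since $m(u_\star)\le2$,

$$\lambda\bar m-\frac1T\sum_t\langle u_t,g_t\rangle\le4\lambda+\frac1T\sum_t\big[-\langle u_\star,g_t\rangle+\eta\|g_t\|^2\big]. \tag{11}$$

**Combination.** By convexity and $|a_{t,i}|\le1$, we have $\eta\|g_t\|^2\le\frac{\eta\Lambda}n\sum_i|a_{t,i}|$, and $\eta\Lambda=\tau\beta$. Substitute (11) into (10) and apply Lemma A.1(c). The left side of the lemma is then at most

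$$\frac92\lambda+\mathbb E\,\frac1{nT}\sum_{t,i}\big[-a_{t,i}\langle w,x_i\rangle+\rho|a_{t,i}|-\psi_i(a_{t,i})\big].$$

Each bracket is at most $\phi_i(\langle w,x_i\rangle-\rho\operatorname{sign}a_{t,i})$, which proves the claim. ∎

### A.5 Proof of Lemma A.4

For $f\in L^2(\mu)$, the variables $N_t[f]-\langle u_t,f\rangle$ are martingale differences. Their conditional variances are $\langle u_t,f^2\rangle\le\|f\|^2$. Thus

$$\mathbb E\Big(\frac1T\sum_tN_t[f]-\langle\bar u,f\rangle\Big)^2\le\frac{\|f\|^2}T. \tag{12}$$

Taking $f=f_x$ proves (a).

For (b), note that $\langle\hat w,x\rangle=\frac1T\sum_tN_t[r_x]$. By (8), we may take $Y_0:=T^{-2}\sum_tN_t[1]$ and $Y(x):=\frac1T\sum_tN_t[b_x]$. The expectations follow from $u_t\le1$ and Lemma A.1(b).

For (c), let $Y'$ be defined like $Y(x)$ with $\min(b_x,T)$ in place of $b_x$. Either $Y'=Y(x)$ or $Y'\ge1$. Hence $Y(x)\ge4/M$ implies $Y'\ge4/M$. Since $\langle\bar u,\min(b_x,T)\rangle\le2/M$ always holds, the claim follows from (12), Lemma A.1(b) and Chebyshev's inequality. ∎

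### A.6 Proof of Theorem 2

**Proof of (i).** Write $\mathrm{err}_n$ for the training error. Exchanging a training example with a fresh one shows that every $(\varepsilon,\delta)$-private learner satisfies

$$\mathbb E\,\mathrm{err}(\hat w)\le e^\varepsilon\,\mathbb E\,\mathrm{err}_n(\hat w)+\delta. \tag{13}$$

Replacing $\delta$ by $\min(\delta,\alpha)$, we may assume $\delta\le\alpha$.

Use $\phi_i(z):=(\gamma/2-z)_+$, for which $\psi_i(a)=-a\gamma/2$ on the domain $[0,1]$. Take $\lambda:=\alpha\gamma$ and $M:=32/\gamma$, and let $T$ be the least positive integer with $T\ge32\tau\Lambda/(\alpha\gamma^2)$. Then $\tau,\Lambda,\ell=O(\mathcal L)$ and $T=O(\mathcal L^2/(\alpha\gamma^2))$. The right side of (4) is $O(\mathcal L^3/(\varepsilon\gamma^2\alpha^{3/2}))$, so the algorithm is private.

We have $\beta\le\tau\beta\le\gamma/32$, and hence $\rho<\gamma/2$. With $w=w_\star$, the right side of Lemma A.3 therefore equals $5\alpha\gamma$. Choosing $a=0$ shows that $\phi_i^\beta\ge0$. Choosing $a=1$ shows that $\phi_i^\beta(z)\ge\gamma/5$ for $z\le\gamma/4$. Consequently,

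$$\frac1n\sum_i\Pr[\bar z(x_i)\le\gamma/4]\le25\alpha,\qquad\mathbb E\bar m\le10 .$$

By Lemma A.4(b), an error on $x_i$ implies $\bar z(x_i)\le\gamma/4$, or $Y_0\ge\gamma/8$, or $Y(x_i)\ge\gamma/8$. The second event has probability at most $80/(\gamma T)\le\alpha$. By Lemma A.4(c), the third has probability at most $256\Lambda/(\gamma^2T)\le2\alpha$.

Thus $\mathbb E\,\mathrm{err}_n(\hat w)\le28\alpha$. Inequality (13) gives $\mathbb E\,\mathrm{err}(\hat w)\le78\alpha$, and rescaling $\alpha$ completes the proof.

**Proof of (ii).** The notation from here to the end of Subsection A.7 is independent of Algorithm 1. Number the coordinates $0,1,\dots,s$, where $s:=d-1$. Set

$$g:=32\gamma,\quad q:=900\alpha,\quad U:=\frac1{\alpha\gamma},\quad H:=1+2\ln U,\quad\Delta:=3\gamma\sqrt{2H},\quad V:=47\Delta\sqrt\alpha .$$

We take $c_0$ small enough that $g,q\le1/2$, $2200\alpha<1$ and $V\le1/16$. We may assume $n\le U^2/\varepsilon$, since otherwise the bound holds.

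Draw $p$ uniformly from $[-g,g]^s$. Given $p$, let $z\in\{\pm1\}^s$ have independent entries with mean $p$. Independently, let $\xi\in\mathbb R^s$ have i.i.d. symmetric entries with $1\le|\xi_j|\le U$ and $\Pr[|\xi_j|\ge y]=y^{-2}$ for $1\le y\le U$. Then $\mathbb E\xi_j^2=H$. Let $D_p$ be the following mixture.

| Type | Probability | Input |
|---|---|---|
| A | $q$ | $(-g/8,\ z/\sqrt s)/\sqrt2$ |
| B | $(1-q)/2$ | $(2,\ -\mathbf 1/\sqrt s)/\sqrt5$ |
| C | $(1-q)/2$ | $(3\gamma,\ \xi/\sqrt{2Hs})$ |

Run the learner on a sample from $D_p$, after replacing every input of norm greater than one by $e_0$. This preprocessing preserves privacy.

If $\hat w_0>0$, put $v:=(\hat w_1,\dots,\hat w_s)/(\hat w_0\sqrt s)$. Define $\tilde v:=v$ if $\hat w_0>0$, $\|v\|_1\le2$ and $\|v\|\le V$, and define $\tilde v:=0$ otherwise. This rule does not involve $p$, so $\tilde v$ is also private.

> **Lemma A.5.** For every $(\alpha,\gamma)$-learner, $\Pr[\langle\tilde v,p\rangle>g/8]\ge33/34$.

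The lemma is proved in Subsection A.7. Since $|\langle\tilde v,p\rangle|\le2g$, it implies $\mathbb E\langle\tilde v,p\rangle\ge g/16$.

We now use a fingerprinting argument (Bun et al., 2014), with a statistic of the kind used by Kamath et al. (2019). If the $i$-th example has type A with sign vector $z_i$, set

$$Z_i:=\sum_j\tilde v_j\,\frac{g^2-p_j^2}{1-p_j^2}\,(z_{ij}-p_j).$$

Otherwise set $Z_i:=0$. The fraction lies in $[0,g^2]$, so $|Z_i|\le4g^2$.

The function $F_j(p):=\mathbb E[\tilde v_j\mid p]$ is a polynomial in $p$. The derivative of the log-likelihood of $z_{ij}$ with respect to $p_j$ is $(z_{ij}-p_j)/(1-p_j^2)$. Differentiating and then integrating by parts, we obtain

$$\sum_i\mathbb EZ_i=\sum_j\mathbb E\big[(g^2-p_j^2)\,\partial_jF_j(p)\big]=2\,\mathbb E\langle\tilde v,p\rangle\ge\frac g8. \tag{14}$$

Define $Z_i'$ like $Z_i$, but with $\tilde v$ computed after the $i$-th example is replaced by $e_0$. Given $p$, that output is independent of the $i$-th example. Hence $\mathbb EZ_i'=0$, and the Cauchy–Schwarz inequality gives $\mathbb E|Z_i'|\le qg^2V$.

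Applying privacy conditionally on $p$ and the sample, we get

$$\mathbb E(Z_i)_+\le e^\varepsilon\,\mathbb E(Z_i')_++4g^2q\delta,\qquad\mathbb E(-Z_i)_+\ge e^{-\varepsilon}\,\mathbb E(-Z'_i)_+-4g^2q\delta .$$

Both expectations on the right equal $\mathbb E|Z_i'|/2$, and $\sinh\varepsilon\le2\varepsilon$. Therefore $\mathbb EZ_i\le qg^2(2\varepsilon V+8\delta)$. Together with (14), this gives

$$n\ge\frac1{16\,q\,g\,(\varepsilon V+4\delta)}. \tag{15}$$

Since $\delta\le\varepsilon V$ and $V=O(\gamma\sqrt{\alpha\ln U})$, the claim follows. ∎

### A.7 Proof of Lemma A.5

**The margin.** Let $v_{\star,j}:=\mathbf 1\{p_j>0\}/s$ and $w_\star:=(1,\sqrt s\,v_\star)/\sqrt2$. Then $w_\star\ge0$ and $\|w_\star\|\le1$. Call $x$ *bad* if $\|x\|>1$ or $\langle w_\star,x\rangle<\gamma$. We bound the probability of a bad input, over both $p$ and $x$, by Chebyshev's inequality.

- Type A is bad only if $\langle v_\star,z\rangle<6\gamma$. This inner product has mean $g/4=8\gamma$ and variance at most $1/s$. The probability is at most $1/(4\gamma^2s)$.
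- Type B is never bad.
- Type C is bad only if $\|\xi\|^2/s>3H/2$ or $|\langle v_\star,\xi\rangle|>\gamma\sqrt{2H}$. Since $\mathbb E\xi_j^4\le U^2H$, the probability is at most $4U^2/s+1/(\gamma^2s)$.

Thus an input is bad with probability at most $6U^2/s$. Replacing the bad inputs by $e_0$ produces, for every $p$, a distribution with margin $\gamma$. Couple the $n$ training examples and one test example under the two distributions. The expected error under $D_p$ is then at most

$$\alpha+(n+1)\,6U^2/s\le2\alpha,$$

where we used $n\le U^2/\varepsilon$ and the assumption on $d$.

By Markov's inequality, the error under $D_p$ is at most $68\alpha$ with probability at least $33/34$. We show that this event implies $\langle\tilde v,p\rangle>g/8$.

**Type B.** This input has probability at least $1/4$, so it is classified correctly. Because $\hat w\ge0$, it follows that $\hat w_0>0$ and $\|v\|_1<2$.

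**Type C.** The conditional error $\Pr[\langle v,\xi\rangle\le-\Delta]$ is at most $272\alpha$. Condition on the magnitudes $|\xi_j|$. The term of $\langle v,\xi\rangle$ with the largest magnitude has a uniform sign. Independently, the sum of the other terms is non-positive with probability at least $1/2$. With $\pi_j:=\Pr[v_j|\xi_j|\ge\Delta]$, this gives

$$272\alpha\ge\frac14\Pr\Big[\max_jv_j|\xi_j|\ge\Delta\Big]\ge\frac14\Big(1-e^{-\sum_j\pi_j}\Big).$$

Hence $\sum_j\pi_j\le2200\alpha<1$. In particular, every $v_j$ is less than $\Delta$, and $\pi_j=v_j^2/\Delta^2$ whenever $v_j\ge\Delta/U$. The remaining entries have squared sum at most $\|v\|_1\Delta/U\le\alpha\Delta^2$. Therefore $\|v\|^2\le2201\alpha\Delta^2\le V^2$, and $\tilde v=v$.

**Type A.** The conditional error $\Pr[\langle v,z\rangle\le g/8]$ is at most $68/900<1/12$. In particular, $v\ne0$. Let $X:=\langle v,z-p\rangle$. Since $|p_j|\le1/2$,

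$$\mathbb E(z_j-p_j)^4=(1-p_j^2)(1+3p_j^2)\le3(1-p_j^2)^2 .$$

Thus $\mathbb EX^4\le3(\mathbb EX^2)^2$, and Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/3$. As $X$ is centered,

$$\Pr[X\le0]\ge\frac{(\mathbb E(-X)_+)^2}{\mathbb EX^2}=\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac1{12}.$$

If $\langle v,p\rangle\le g/8$, the conditional error would be at least $1/12$. Hence $\langle v,p\rangle>g/8$. ∎

**Remark A.1.** Suppose that $\mathcal S$ is replaced by the cone $\{w:\|(w_1,\dots,w_s)\|\le w_0\}$, which contains $w_\star$. Every nonzero output then satisfies $\|v\|\le1/\sqrt s$ and $\|v\|_1\le1$. The steps for types B and C are unnecessary, and the other steps do not use signs. So (15) holds with $V=1/\sqrt s$ whenever $6(n+1)U^2\le\alpha s$. For fixed small $\alpha,\gamma$ and fixed $\varepsilon$, this gives $n=\Omega(\min\{\sqrt d,1/\delta\})$.

### A.8 Proof of Theorem 3

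**Proof of (i).** Let $J:=\lceil8/(\alpha\gamma^2)\rceil$ and $K:=\lfloor\log_2(2\sqrt d/\gamma)\rfloor$. Let $\mathcal H\subseteq\mathbb R^d_+$ consist of all sums of $J$ vectors of the form $2^ke_h$ with $0\le k\le K$. Then $\ln|\mathcal H|=O(J\ln(ed/\gamma))$.

Obtain $w$ from $w_\star$ by setting the entries below $\gamma/(2\sqrt d)$ to zero. It has margin at least $\gamma/2$. Define $k_h\le K$ as in Subsection A.2, and let $Z:=\sum_h2^{-k_h}w_h\le2$.

Draw the vector $2^{k_h}e_h$ with probability $2^{-k_h}w_h/Z$. For almost every input $x$, its inner product with $x$ has mean at least $\gamma/(2Z)$ and second moment at most $1/Z$. By Chebyshev's inequality, a sum of $J$ independent draws misclassifies $x$ with probability at most $4Z/(J\gamma^2)\le\alpha$. Hence some member of $\mathcal H$ has error at most $\alpha$.

Select $\hat w\in\mathcal H$ with probability proportional to $\exp(-\varepsilon n\,\mathrm{err}_n(\hat w)/2)$. This is the exponential mechanism (McSherry and Talwar, 2007). It is $(\varepsilon,0)$-private, and its expected training error exceeds the minimum over $\mathcal H$ by at most $2\ln|\mathcal H|/(\varepsilon n)$. By (13),

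$$\mathbb E\,\mathrm{err}(\hat w)\le e\Big(\alpha+\frac{2\ln|\mathcal H|}{\varepsilon n}\Big).$$

Rescaling $\alpha$ proves the claim.

**Proof of (ii), first term.** Use the construction of Subsection A.6, again assuming $n\le U^2/\varepsilon$. Let $\tilde v^\circ$ be computed after all examples of type A are replaced by $e_0$. It is independent of $p$ and has norm at most $V$. Hoeffding's inequality gives

$$\Pr[\langle\tilde v^\circ,p\rangle>g/8]\le\exp\big(-1/(128V^2)\big).$$

With probability at least $1/2$, at most $2qn$ examples have type A. On such samples, pure privacy bounds the ratio of the two output laws by $e^{2\varepsilon qn}$. Lemma A.5 therefore implies

$$\frac1e\le\frac12-\frac1{34}\le\exp\Big(2\varepsilon qn-\frac1{128V^2}\Big).$$

Since $V\le1/16$, we obtain $n\ge1/(512\,\varepsilon qV^2)$. This is the first term.

**Proof of (ii), second term.** Let $x_B$ be the input of type B. For $j\in\{1,\dots,s\}$, put mass $4\alpha$ on $(e_j-e_0)/\sqrt2$ and the rest on $x_B$. The vector $(e_0+2e_j)/\sqrt5$ certifies margin $\gamma$.

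A non-negative $w$ classifies both inputs correctly only if $w_j>w_0$ and $\sum_{h\ge1}w_h<2\sqrt s\,w_0$. A fixed $w$ can do so for at most $2\sqrt s$ values of $j$.

By Markov's inequality, the learner classifies both inputs correctly with probability at least $3/4$. Also with probability at least $3/4$, at most $16\alpha n$ examples differ from $x_B$. Compare with the output on $n$ copies of $x_B$, and sum over $j$. This gives $s/2\le2\sqrt s\,e^{16\varepsilon\alpha n}$, so

$$n\ge\frac{\ln(\sqrt s/4)}{16\,\varepsilon\alpha}.$$

The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
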